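\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}

\title{Forgetting in Wide Linear Networks:\\
Repetition Works for One Output and Fails for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model that learns a sequence of tasks labelled by one teacher never
moves away from that teacher, and its forgetting vanishes when the tasks are
repeated. Do wide networks keep these guarantees outside the lazy limit? We
settle this question for shallow linear networks, for worst-case and cyclic
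task orders, at every scale of initialization. Our tool is the mixed
lazy/balanced dynamics of Tu, Aranguri and Jacot, whose error does not
accumulate when the loss changes. With one output, both guarantees survive,
with constants that at infinite width depend on neither the dimension nor the
scale. With two outputs, both fail. For any scale, any rank-two teacher on at
least five inputs and any matrix $B$, there is a finite list of correctly
labelled tasks on which every sufficiently wide Gaussian network, with high
probability, travels to $B$ and back to zero in every cycle, forever.
Forgetting can thus be both permanent and arbitrarily large, although the
network fits each task exactly and could fit all of them at once.
\end{abstract}

\section{Introduction}

A network that is trained on a new task loses some of what it learned on the
previous ones. The basic theory of this phenomenon, due to Evron et al.\
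\cite{evron22}, concerns linear regression with jointly realizable tasks, each
trained to convergence. It gives two guarantees. Forgetting is \emph{bounded}:
in any order of the tasks, the distance to the teacher never exceeds its
initial value. Forgetting is also \emph{transient}: it tends to zero when a
finite list of tasks is repeated.

Both statements carry over to networks in the lazy limit, where the Neural
Tangent Kernel (NTK) is constant \cite{jacot18}. Experiments suggest that
repetition \cite{lesort23} and width \cite{mirzadeh22} also help networks that
learn features. It has remained open whether the two guarantees hold for wide
networks of this kind. The difficulty is that the number of tasks is unbounded.
Even if the NTK changes very little during one task, the effect of these
changes can build up over the sequence.

In this paper we answer the question for shallow linear networks of width $w$
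with $\mathcal N(0,\sigma^2)$ weights. Their position between the active and
lazy regimes is set by $\lambda=\sigma^2w$, so one might expect the guarantees
to hold above some value of $\lambda$. It turns out that $\lambda$ plays no role
in the answer, which is decided by the number of outputs.

\subsection{Contributions}

Tu, Aranguri and Jacot \cite{tu24} noticed that the conserved matrix
$W_1W_1^T-W_2^TW_2$ of a wide Gaussian network squares to approximately
$\lambda^2$ on its range. They deduced that the NTK is approximately a function
of $A=W_2W_1$ alone. Their argument uses nothing about the loss, so it survives
any number of task changes. Continual learning then becomes the iteration of a
few nonlinear maps on matrices, up to an error per task that stays small
forever. Studying these maps, we find for every $\lambda>0$:
\begin{itemize}
\item \textbf{One output (Theorem \ref{thm:one}).} At infinite width each task
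acts as a Bregman projection. Forgetting is bounded in every order, and it is
summable in cyclic and random orders, with constants independent of $\lambda$
and of the dimension. At large finite width, cyclic training converges
geometrically.
\item \textbf{Two or more outputs (Theorem \ref{thm:two}).} The choice of the
inputs alone can steer the network to any matrix with columns in the range of a
rank-two teacher. The steering can be made periodic and stable, so that one
finite list of tasks defeats all sufficiently wide networks for all time.
\end{itemize}

\subsection{Previous Works}

For linear models, the rates of \cite{evron22} have been improved for cyclic
\cite{swartworth23} and for random orders \cite{evron25,attia25}. Forgetting in
the lazy limit is studied in \cite{doan21}. Graldi et al.\ \cite{graldi25} use
experiments and mean field theory to argue that width reduces forgetting only
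by making a network lazier. Exact solutions for linear networks with whitened
inputs have been applied to task sequences in \cite{braun22,domine25}.

The closest work we know of is that of Schliserman et al.\
\cite{schliserman26}. They describe weakly regularized continual learning of
homogeneous models by projections in parameter space, prove local convergence,
and show on simple models that global convergence can fail. We treat
unregularized gradient flow from the standard random initialization. Our
positive result is global. Our negative result holds at all large widths, at
every scale and for every rank-two teacher, and it makes the error arbitrarily
large. To our knowledge neither was known.

Several of our tools are borrowed. The mixed dynamics and their uniform error
bound are from \cite{tu24}; the same equation is exact for special
initializations \cite{tarmoun21,kunin24}. The time-changed mirror flow behind
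Theorem \ref{thm:one} was found for a single neuron by Azulay et al.\
\cite{azulay21}, and the projection argument goes back to Bregman
\cite{bregman67}. Chains of nearly identical tasks appear in the lower bounds
of \cite{evron22}. Lie brackets were used in \cite{li22,marcotte23} to study
training under arbitrary losses. Here the losses are much more restricted: they
share a minimizer, and each one is driven to zero.

\subsection{Setup}

The network is $A_\theta=W_2W_1\in\R^{k\times d}$, with $W_1\in\R^{w\times d}$
and $W_2\in\R^{k\times w}$. All weights are initially independent
$\mathcal N(0,\lambda/w)$. We fix a teacher $A^*$ and write $E=A-A^*$. A
\emph{task} is a matrix $X$ with $d$ rows and $\|X\|_{op}\le1$. Its columns are
the inputs, and its labels are $A^*X$.

To train on $X$, we run gradient flow on $\frac12\|EX\|_F^2$ from the current
weights until $t=\infty$:
\begin{equation}\label{eq:gf}
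\dot W_1=-W_2^TG,\qquad \dot W_2=-GW_1^T,\qquad G=EXX^T .
\end{equation}
With high probability every task is fitted exactly (Lemma \ref{lem:maps}). Let
$A_n$ be the matrix after the $n$-th task. Given a list $X_1,\dots,X_T$, the
\emph{cyclic order} repeats it indefinitely, and the \emph{random order} draws
from it independently and uniformly. We measure forgetting by the average loss
\[
\cF(A)=\frac1T\sum_{j=1}^T\|(A-A^*)X_j\|_F^2 .
\]

\subsection{Lazy Dynamics}

In the lazy limit $\dot A=-2\lambda G$, so a task replaces $A$ by its orthogonal
projection onto $\{A:EX=0\}$. By Pythagoras,
\[
\|A_n-A^*\|_F^2=\|A_{n-1}-A^*\|_F^2-\|A_n-A_{n-1}\|_F^2 ,
\]
and both guarantees follow. Notice that a step of length $\tau$ reduces the
squared distance by only $\tau^2$. A long chain of small steps can therefore
move $A$ along a sphere around $A^*$ almost without loss. We call such motions
\emph{free}. Everything below depends on whether free motions are still
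confined to the level sets of some function once the NTK is allowed to vary.

\subsection{Mixed Dynamics}

With $C_1=W_1^TW_1$ and $C_2=W_2W_2^T$, equation \eqref{eq:gf} gives
$\dot A=-\Theta(G)$ for the NTK $\Theta(G)=C_2G+GC_1$. The mixed dynamics of
\cite{tu24} are
\begin{equation}\label{eq:mixed}
\dot A=-\hat\Theta_A(G),\qquad
\hat\Theta_A(G)=\sqrt{AA^T+\lambda^2I}\,G+G\sqrt{A^TA+\lambda^2I}.
\end{equation}
The relative error between $\Theta$ and $\hat\Theta_A$ is $O(\sqrt{(d+k)/w})$ at
all times, whatever the tasks (Lemma \ref{lem:closure}). In particular
\eqref{eq:mixed}, started from $A_0=0$, is the limit $w\to\infty$ at fixed
$\lambda$.

\section{Forgetting Under Mixed Dynamics}

With one output, the lazy picture survives after a change of potential.

\begin{thm}\label{thm:one}
Let $k=1$ and $\lambda>0$.
\begin{enumerate}
\item Under \eqref{eq:mixed} with $A_0=0$, every sequence of tasks satisfies
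\[
\sup_n\|A_n\|\le3\|A^*\|,\qquad
\sum_{n\ge1}\|A_n-A_{n-1}\|^2\le5\|A^*\|^2 .
\]
Moreover $\sum_{p\ge1}\cF(A_{pT})\le5T\|A^*\|^2$ in the cyclic order, and
$\sum_{n\ge0}\mathbb E\,\cF(A_n)\le5\|A^*\|^2$ in the random order.
\item For every teacher and list of tasks there is a $w_0$ such that, if
$w\ge w_0\log(2/\delta)$, then with probability at least $1-\delta$ the network
\eqref{eq:gf} trained in cyclic order has $\cF(A_n)\to0$ geometrically.
\end{enumerate}
\end{thm}

\begin{proof}
(sketch) The inverse of $\hat\Theta_A$ is a positive scalar function times the
Hessian of a radial potential $\Phi$. The scalar only changes the speed, so each
task is a Bregman projection for $\Phi$. The potential is quadratic below the
threshold $\lambda$ and grows like $\|A\|^{3/2}$ above it, which is regular
enough to give uniform constants. The full proof is in Appendix \ref{app:one}.
\end{proof}

In particular, the forgetting at the ends of the first $p$ cycles averages at
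most $5T\|A^*\|^2/p$, however deep in the active regime the network is.

\subsection{Permanent Forgetting with Two Outputs}

A second output changes the conclusion completely.

\begin{thm}\label{thm:two}
Let $k\ge2$, $d\ge5$ and $\lambda,\varepsilon>0$. Let $A^*$ have rank two, and
let $B\in\R^{k\times d}$ have its columns in the range of $A^*$. There are tasks
$X_1,\dots,X_T$ with orthonormal columns, an index $q\le T$ and a number $w_0$
with the following property. If $w\ge w_0\log(2/\delta)$, then with probability
at least $1-\delta$ the network \eqref{eq:gf} trained in cyclic order satisfies
\[
\|A_{pT+q}-B\|_F\le\varepsilon
\quad\text{and}\quad
\|A_{pT}\|_F\le\varepsilon
\qquad\text{for all }p\ge0 .
\]
For any $L$, one can choose $B$, $\varepsilon$ and the list so that
$\cF(A_{pT+q})\ge L$ and $\cF(A_{pT})\ge\|A^*\|_F^2/8$ for all $p$.
\end{thm}

For $k=2$ there is no restriction on $B$.

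\begin{proof}
(sketch) Free motions are the curves $\dot A=\hat\Theta_A(G)$ with $GE^T=0$.
Factor $A=WV$ with $W$ square and $W^TW-VV^T=2\lambda I$, and put $U=VA^{*T}$.
Along a free motion $W$ can be moved at will, and
\[
dU=W^T\,dW\,W^T .
\]
For scalars this integrates to the invariant $W^3/3-U$, which up to a constant
is the Bregman divergence of Theorem \ref{thm:one}. For $2\times2$ matrices,
loops in $W$ shift $U$ in every direction. Hence every matrix can be approached
(Appendix \ref{app:steer}).

Such an itinerary need not survive repetition, since errors may grow from one
cycle to the next. We therefore construct a matrix $A_\bullet$ of large norm
and task sequences that shrink a fixed neighborhood of $A_\bullet$ as much as we
like (Appendix \ref{app:sink}). The cycle
$0\to A_\bullet\to B\to0$ then maps a ball strictly into itself. Since the error
of \eqref{eq:mixed} is uniform in time, the same is true at finite width in
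every cycle (Appendix \ref{app:two}).
\end{proof}

We draw three conclusions from Theorem \ref{thm:two}.
\begin{enumerate}
\item The failure is not caused by a lack of capacity or a loss of plasticity.
The NTK stays above $\lambda I$ forever, and joint training on the list would
reach zero loss from any point of the trajectory.
\item Width does not help at fixed $\lambda$, since the same list defeats all
large widths.
\item No finite degree of laziness is safe, since $\lambda/\|A^*\|$ may be as
large as we like. The list depends on $\lambda$, so this is compatible with
results that fix the tasks first and then take the lazy limit.
\end{enumerate}

\begin{rem}
Both theorems transfer to some nonlinear networks. Let $\phi$ be a smooth
activation with $\phi(t)-\phi(-t)=t$, such as softplus, GELU or SiLU. Pair each
neuron with its negative at initialization, and each labelled example with its
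negative. Then the network computes $W_2W_1x$. Since $\phi'(t)+\phi'(-t)=1$, the
pairing is preserved and the weights follow \eqref{eq:gf}.
\end{rem}

\section{Conclusion}

For wide shallow linear networks, the two guarantees of continual linear
regression hold at every scale with one output and fail at every scale with
two. Both results rest on the fact that the mixed dynamics stay accurate for an
unlimited number of tasks.

Theorem \ref{thm:two} is a worst-case statement, and our proof gives no useful
bound on $T$ or $w_0$. We leave open how short the list can be, and whether a
random order restores convergence with several outputs.

\newpage
\appendix

The proofs are divided into five parts.
\begin{itemize}
\item Section \ref{app:prelim} bounds the error of the mixed dynamics and
defines the map induced by a task.
\item Section \ref{app:one} proves Theorem \ref{thm:one}.
\item Section \ref{app:steer} shows that two outputs can be steered anywhere.
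\item Section \ref{app:sink} constructs contracting sequences of tasks.
\item Section \ref{app:two} combines the last two parts to prove Theorem
\ref{thm:two}.
\end{itemize}

\section{Preliminaries}\label{app:prelim}

\subsection{Convention and Notation}

\textbf{Norms.} We write $\|\cdot\|$ for the Euclidean or operator norm, and
$\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius product. Scalars
added to matrices are multiples of the identity. The pseudoinverse of $E$ is
$E^+$.

\medskip\noindent
\textbf{A square factorization.} Put $K=\lambda+\sqrt{AA^T+\lambda^2}$. By the
singular value decomposition,
\begin{equation}\label{eq:K}
AA^T=K(K-2\lambda),\qquad \hat\Theta_A(G)=KG+GA^TK^{-1}A .
\end{equation}
Every $A$ can be written as $WV$, with $W\in\R^{k\times k}$, $\det W>0$ and
\begin{equation}\label{eq:factor}
W^TW-VV^T=2\lambda ;
\end{equation}
take $W=K^{1/2}$. Conversely, \eqref{eq:factor} implies $WW^T=K$ and
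$V^TV=A^TK^{-1}A$. So the equations $\dot W=GV^T$, $\dot V=W^TG$ preserve
\eqref{eq:factor} and give $\dot A=\hat\Theta_A(G)$. If $\nu$ is orthogonal to
the inputs of a task, then $V\nu$ does not move. Hence, under \eqref{eq:mixed},
\begin{equation}\label{eq:frozen}
X^T\nu=0\quad\Longrightarrow\quad
\langle A\nu,K^{-1}A\nu\rangle\text{ is constant during the task }X .
\end{equation}

\subsection{Accuracy of the Mixed Dynamics}

Let
\[
Z=\begin{pmatrix}W_1^T\\W_2\end{pmatrix},\qquad
M=ZZ^T=\begin{pmatrix}C_1&A^T\\A&C_2\end{pmatrix},\qquad
J=\begin{pmatrix}I_d&0\\0&-I_k\end{pmatrix}.
\]
Call $\theta$ \emph{$\eta$-regular} if $Z^TJZ=W_1W_1^T-W_2^TW_2$ has $d+k$
eigenvalues of modulus in $[(1-\eta)\lambda,(1+\eta)\lambda]$. This matrix is
conserved by \eqref{eq:gf} for any $G$, so regularity is never lost.

The nonzero eigenvalues of $Z^TJZ$ are those of $N=M^{1/2}JM^{1/2}$. Hence
$\|M-\lambda\|\le\eta\lambda$ implies $\eta$-regularity, and it also implies
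$\|A\|\le\eta\lambda$. The singular values of a standard Gaussian
$(d+k)\times w$ matrix lie within $\sqrt{d+k}+t$ of $\sqrt w$ with probability
at least $1-2e^{-t^2/2}$ \cite{davidson01}. Therefore, at initialization,
\begin{equation}\label{eq:init}
\mathbb P\big(\|M-\lambda\|\le\eta\lambda\big)\ge1-\delta
\quad\text{if}\quad w\ge18\eta^{-2}\big(d+k+2\log(2/\delta)\big).
\end{equation}

The next lemma is a version of \cite[Theorem 1]{tu24}. We include a short proof
based on their idea of squaring the invariant.

\begin{lemma}\label{lem:closure}
Let $\theta$ be $\eta$-regular with $\eta\le1/12$. Put
$C=\operatorname{diag}(C_1,C_2)$ and
$\hat C=\operatorname{diag}(A^TA+\lambda^2,AA^T+\lambda^2)^{1/2}$. Then
\[
C\succeq(1-\eta)\lambda,\qquad
\|C-\hat C\|\le12\eta\sqrt{\lambda^2+\|A\|^2}.
\]
\end{lemma}

\begin{proof}
We have $2C=M+JMJ$, so $\|M\|\le2\|C\|$. From $N^2\succeq(1-\eta)^2\lambda^2$ we
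get $JMJ\succeq(1-\eta)^2\lambda^2M^{-1}$, which gives the first claim.

The matrix $C^2-\hat C^2$ is the symmetric part of
\[
MJMJ-\lambda^2=M^{1/2}(N-\lambda^2N^{-1})M^{1/2}J,
\]
whose norm is at most $3\eta\lambda\|M\|$. If $v$ is a unit eigenvector of
$C-\hat C$ with eigenvalue $\alpha$, then
$v^T(C^2-\hat C^2)v=\alpha\,v^T(C+\hat C)v$. Since $C+\hat C\succeq\lambda$,
\[
\|C-\hat C\|\le6\eta\|C\|\le6\eta\|\hat C\|+\tfrac12\|C-\hat C\|.\qedhere
\]
\end{proof}

\subsection{Task Maps}

Let $\cT_X(A)$ be the limit of \eqref{eq:mixed} on the task $X$, started at $A$.
A \emph{word} is a finite sequence of tasks with orthonormal columns. We
identify a word with the composition of its maps. Rescaling a single input only
changes the speed of the flow, so we do not normalize such inputs explicitly.

\begin{lemma}\label{lem:maps}
The following hold uniformly for starting matrices $A$ in a compact set.
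\begin{enumerate}
\item The map $\cT_X$ is well defined and continuous, and $\cT_X(A)X=A^*X$.
\item From $\eta$-regular weights with $A_\theta=A$ and $\eta\le1/12$, the flow
\eqref{eq:gf} converges and fits $X$ exactly. Its final matrix tends to
$\cT_X(A)$ as $\eta\to0$, uniformly in the width and the weights.
\item Uniformly over $X$ with orthonormal columns,
\[
\cT_X(A)=A+\hat\Theta_A(\Gamma X^T)+O(\|EX\|^2),
\]
where $\Gamma$ is the unique solution of $\hat\Theta_A(\Gamma X^T)X=-EX$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:closure}, both flows have the form $\dot A=-\Theta_t(G)$ with
$\lambda\preceq\Theta_t\preceq4(\lambda+\|A\|_F)$. Thus $\|EX\|_F$ decays at
least like $e^{-\lambda s^2t}$, where $s$ is the least nonzero singular value of
$X$. It follows that $\log(\lambda+\|A\|_F)$ has an integrable derivative. So
the trajectories are uniformly bounded and converge at a uniform exponential
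rate. The weights converge too, because $\|\dot Z\|\le\|G\|\|Z\|$.

On bounded time intervals, Gr\"onwall's inequality gives continuity in $A$, and
an error $O(\eta)$ between the two flows. With the uniform convergence, this
proves 1 and 2.

For 3, both $\int\|G\|dt$ and the distance travelled by $A$ are $O(\|EX\|)$.
Freezing $\hat\Theta$ gives the stated expansion with $\Gamma$ replaced by
$-\int EX\,dt$. Multiplying it by $X$ shows that this matrix solves the equation
for $\Gamma$ up to $O(\|EX\|^2)$. Finally, the operator
$\Gamma\mapsto\hat\Theta_A(\Gamma X^T)X$ is at least $2\lambda$.
\end{proof}

For a single unit input $x$, the equation in part 3 reads
\begin{equation}\label{eq:single}
(K+\beta_x)\Gamma=-Ex,\qquad \beta_x=\langle Ax,K^{-1}Ax\rangle .
\end{equation}

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

Here $K=\lambda+\sqrt{\|A\|^2+\lambda^2}$ is a scalar. The operator
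$\hat\Theta_A$ has eigenvalue $2(K-\lambda)$ along $A$ and eigenvalue $K$
orthogonally to $A$. Let $\Phi(A)=\frac23(K-3\lambda)\sqrt K$. Differentiating,
\[
\nabla\Phi(A)=\frac A{\sqrt K},\qquad
\nabla^2\Phi(A)=\sqrt K\,\hat\Theta_A^{-1}\succeq\frac1{2\sqrt K}.
\]
Write $D(A',A)=\Phi(A')-\Phi(A)-\langle\nabla\Phi(A),A'-A\rangle$.

\subsection{Infinite Width}

Under \eqref{eq:mixed}, $\frac d{dt}\nabla\Phi(A)=-\sqrt K\,G$ lies in the span
of the current inputs. At the end of the task, $A_n-A^*$ is orthogonal to that
span. Hence
\begin{equation}\label{eq:pyth}
D(A^*,A_{n-1})=D(A^*,A_n)+D(A_n,A_{n-1}).
\end{equation}
The ratio $\|\nabla\Phi(A)\|^2/\|A\|=\|A\|/K$ increases with $\|A\|$.
Integrating along a ray gives
\begin{equation}\label{eq:ray}
\Phi(A)-\Phi(0)\le\tfrac23\|A\|\,\|\nabla\Phi(A)\|.
\end{equation}
By \eqref{eq:pyth} we have $D(A^*,A_n)\le D(A^*,0)$, that is,
\[
\|A_n\|\,\|\nabla\Phi(A_n)\|-\Phi(A_n)+\Phi(0)
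\le\langle\nabla\Phi(A_n),A^*\rangle .
\]
Together with \eqref{eq:ray}, this gives $\|A_n\|\le3\|A^*\|$.

On this ball $K\le3K^*$, where $K^*$ is the value of $K$ at $A^*$. Summing
\eqref{eq:pyth} and using \eqref{eq:ray} again,
\[
\frac1{4\sqrt{3K^*}}\sum_n\|A_n-A_{n-1}\|^2\le D(A^*,0)
\le\frac{2\|A^*\|^2}{3\sqrt{K^*}} .
\]
As $8/\sqrt3<5$, the second bound follows.

In the cyclic order, each task is fitted by one of the last $T$ iterates.
Therefore $\cF(A_{pT})\le T\sum_{n=(p-1)T+1}^{pT}\|A_n-A_{n-1}\|^2$. In the
random order, the next task is independent of $A_n$ and is fitted by $A_{n+1}$.
Therefore $\mathbb E\,\cF(A_n)\le\mathbb E\|A_{n+1}-A_n\|^2$. Summing proves
part 1.

\subsection{Finite Width}

Restricting $W_1$ and $A^*$ to the span of all the inputs, we may assume that
this span is $\R^d$. Write $D(A)=D(A^*,A)$. The set
$\mathcal C=\{D\le D(0)+2\}$ is compact, and $D\asymp\|E\|^2$ on it. Below,
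$c,C>0$ depend only on $\lambda$, $A^*$ and the tasks. For $\eta$-regular
weights with $A\in\mathcal C$, Lemma \ref{lem:closure} gives
\begin{equation}\label{eq:Ddot}
\dot D=-\sqrt K\,\langle E,\hat\Theta_A^{-1}\Theta(G)\rangle
\le-c\|EX\|^2+C\eta\|E\|\,\|EX\| .
\end{equation}

Consider a cycle that starts with $D\le D(0)+1$ and error $E_0$. Let $\rho_j$ be
the value of $\|EX_j\|$ when task $j$ begins. While $A\in\mathcal C$, this
residual stays between $\rho_je^{-Ct}$ and $\rho_je^{-ct}$ during the task, so
$A$ moves by at most $C\rho_j$. By induction on $j$, both $\|E\|$ and $\rho_j$
are at most $C\|E_0\|$. By \eqref{eq:Ddot}, $D$ rises by at most
$C\eta\|E_0\|^2$. For small $\eta$ this is less than $1$, so the whole cycle
stays in $\mathcal C$.

We also have $\|E_0X_j\|\le C\sum_i\rho_i$ for every $j$. Since the inputs span
$\R^d$, this gives $\|E_0\|^2\le C\sum_i\rho_i^2$. Integrating \eqref{eq:Ddot},
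the change of $D$ over the cycle is at most $(-c+C\eta)\|E_0\|^2$. For small
$\eta$, each cycle therefore multiplies $D$ by at most a fixed factor below $1$.
Part 2 now follows from \eqref{eq:init}. \qed

\section{Steering Two Outputs}\label{app:steer}

In this section and the next, $k=2$, $d\ge5$, the matrix $S=A^*A^{*T}$ is
invertible, and the dynamics are \eqref{eq:mixed}. Write $A\leadsto A'$ if $A$
can be mapped into every neighborhood of $A'$ by some word. Since words are
continuous, this relation is transitive. Let
\[
\cO=\{A:\text{ the restriction of }A\text{ to }\ker A^*\text{ has rank two}\}.
\]
This set is open and dense. On it, the four rows of $A$ and $A^*$ are
independent, and in particular $E$ has rank two.

\begin{proposition}\label{prop:steer}
If $A\in\cO$ or $A=0$, then $A\leadsto A'$ for every $A'\in\R^{2\times d}$.
\end{proposition}

Call a piecewise smooth curve in $\cO$ \emph{free} if $\dot A=\hat\Theta_A(G)$
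with $GE^T=0$.

\begin{lemma}\label{lem:free}
If a free curve goes from $A$ to $A'$, then $A\leadsto A'$.
\end{lemma}

\begin{proof}
If $GE^T=0$, then $G=\sum_jg_jx_j^T$ for an orthonormal basis $(x_j)$ of
$\ker E$. For each $j$ in turn, let $E'$ be the current error, and train on the
single input
\[
x=x_j-E'^{+}\big(E'x_j+\tau(K+\beta_{x_j})g_j\big).
\]
Inductively $E'=E+O(\tau)$. Hence $x=x_j+O(\tau)$ and
$E'x=-\tau(K+\beta_{x_j})g_j$. By Lemma \ref{lem:maps} and \eqref{eq:single},
this task adds $\tau\hat\Theta_A(g_jx_j^T)+O(\tau^2)$ to the matrix.

These $d-2$ tasks thus map $A$ to $A+\tau\hat\Theta_A(G)+O(\tau^2)$, uniformly
for $A$ in a compact subset of $\cO$ and bounded $G$. They implement Euler's
method for $\dot A=\hat\Theta_A\big(G(t)(I-E^+E)\big)$, which the given curve
solves. Let $\tau\to0$.
\end{proof}

\begin{lemma}\label{lem:chow}
Any two points of $\cO$ are joined by a free curve.
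\end{lemma}

\begin{proof}
Factor $A=WV$ as in \eqref{eq:factor}, and put $U=VA^{*T}$. Then
$V=US^{-1}A^*+V_0$, where the rows of $V_0$ lie in $\ker A^*$ and
\[
V_0V_0^T=W^TW-2\lambda-US^{-1}U^T .
\]
We have $A\in\cO$ exactly when the right side is positive definite. Let
$\mathcal P$ be the open set of pairs $(W,U)$ with this property and
$\det W>0$. It is connected: one can shrink $U$ to zero, scale $W$ up, and use
the connectedness of $\{\det W>0\}$.

\emph{Step 1: lifting.} Take a curve in $\mathcal P$ that starts at the given
pair and satisfies
\begin{equation}\label{eq:dU}
\dot U=W^T\dot WW^T .
\end{equation}
Solve $\dot V=W^TG$, where $G$ is the least-norm solution of $GV^T=\dot W$ and
$GA^{*T}=\dot WW^T$. This preserves both \eqref{eq:factor} and $U=VA^{*T}$. So
$WV$ stays in a compact subset of $\cO$, and the solution exists along the whole
curve. Since $GE^T=GV^TW^T-GA^{*T}=0$, the curve $WV$ is free.

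\emph{Step 2: reaching any $(W,U)$.} We use the Chow--Rashevskii theorem
\cite{agrachev19}: if a family of smooth vector fields and its iterated brackets
span every tangent space of a connected manifold, then any two points are joined
by finitely many integral curves, run forward or backward. Equation
\eqref{eq:dU} allows the fields $\mathcal V_\Xi=(\Xi,W^T\Xi W^T)$ for constant
$\Xi\in\R^{2\times2}$. Their brackets are
\[
[\mathcal V_\Xi,\mathcal V_{\Xi'}]
=\big(0,\ (\Xi^T\Xi'-\Xi'^T\Xi)W^T+W^T(\Xi'\Xi^T-\Xi\Xi'^T)\big).
\]
For $\Xi=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and
$\Xi'=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, this is
$(0,\Omega W^T)$ with
$\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A further
bracket with $\mathcal V_{\Xi''}$ gives $(0,\Omega\Xi''^T)$, which is an
arbitrary direction in $U$. So the theorem applies on $\mathcal P$.

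\emph{Step 3: reaching any $V_0$.} Once $(W,U)$ has its target value, we have
$V_0=(V_0V_0^T)^{1/2}(f_1,f_2)^T$ for an orthonormal pair $f_1,f_2$ in
$\ker A^*$. It remains to move this pair to a target pair $f_1',f_2'$. Moving
one vector while the other stays fixed gives $\dot V_0V_0^T=0$. Such a motion is
free, with $G=W^{-T}\dot V_0$ and $(W,U)$ constant. Since $\dim\ker A^*\ge3$,
three motions suffice: move $f_2$ to a vector orthogonal to $f_1$ and $f_1'$,
then $f_1$ to $f_1'$, then $f_2$ to $f_2'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
For $A\in\cO$, combine the two lemmas with the density of $\cO$. For $A=0$, let
$X_{\rm in}$ have the columns $(v_i+f_i)/\sqrt2$, $i=1,2$, where $v_1,v_2$ are
an orthonormal basis of the row space of $A^*$ and $f_1,f_2\in\ker A^*$ are
orthonormal. By \eqref{eq:frozen},
$\cT_{X_{\rm in}}(0)=A^*X_{\rm in}X_{\rm in}^T$. This matrix maps $f_i$ to
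$A^*v_i/2$, so it lies in $\cO$.
\end{proof}

\section{Contracting Sequences of Tasks}\label{app:sink}

The words of the previous section are tailored to one starting point. We now
need words that act on a whole open set.

\begin{proposition}\label{prop:sink}
There are a matrix $A_\bullet$ and an open set $\mathcal U\ni A_\bullet$ such
that:
\begin{enumerate}
\item for every neighborhood of $A_\bullet$, some word maps all of $\mathcal U$
into it;
\item $A_\bullet\leadsto A'$ for every $A'$.
\end{enumerate}
\end{proposition}

We use \emph{hyperplane tasks}, whose inputs form an orthonormal basis of
$\nu^\perp$ for a unit vector $\nu$. After such a task $A=A^*+e\nu^T$, so only
the vector $e\in\R^2$ remains to be controlled. For such a matrix put
\[
m=A^*\nu,\quad b=A\nu=m+e,\quad \tilde S=S-mm^T,\quad
z=K^{-1}b,\quad \psi=\langle b,z\rangle .
\]
Then $AA^T=bb^T+\tilde S$. Fix orthonormal vectors $\nu_0,\nu_1\in\ker A^*$. For
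small $m\in\R^2$ let
\[
\nu(m)=A^{*+}m+\sqrt{1-\|A^{*+}m\|^2}\;\nu_0 .
\]
The pair $(m,b)$ then parametrizes the matrices $A^*+(b-m)\nu(m)^T$.

\subsection{Two Elementary Operations}

Note that $H\mapsto KH+HK^{-1}\tilde S$ is invertible, because $K\succ0$ and
$K^{-1}\tilde S$ has nonnegative eigenvalues. The errors in the next two lemmas
are locally uniform in $(m,b)$.

\begin{lemma}[Transport]\label{lem:transport}
Let $\xi\in\R^2$. The task with normal $\nu(m+\tau\xi)$ maps $(m,b)$ to
$(m,b)+\tau P_\xi+O(\tau^2)$, where $P_\xi$ is the vector field
\[
P_\xi=(\xi,\ \xi+Hz),\qquad KH+HK^{-1}\tilde S=e\xi^T .
\]
The derivative of $\psi$ along it is $P_\xi\psi=2\langle z,\xi\rangle$.
\end{lemma}

\begin{proof}
Let dots denote derivatives at $\tau=0$. By part 3 of Lemma \ref{lem:maps} and
\eqref{eq:K}, there is a $G$ with $G\nu=0$ and
\[
KG+HK^{-1}A=\dot e\,\nu^T+e\,\dot\nu^T,\qquad H=GA^T .
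\]
Here $\dot\nu\perp\nu$ and $A\dot\nu=A^*\dot\nu=\xi$. Multiplying on the right
by $\nu$ gives $\dot e=Hz$. Multiplying by $(I-\nu\nu^T)A^T$ gives the equation
for $H$. Finally, apply \eqref{eq:frozen} to the new normal, whose image under
the old matrix is $b+\tau\xi+O(\tau^2)$. This gives the formula for $P_\xi\psi$.
\end{proof}

\begin{lemma}[Friction]\label{lem:friction}
Let $\nu'=\nu_0\cos s+\nu_1\sin s$. The two tasks with normals $\nu'$ and then
$\nu_0$ map $(0,b)$ to $\big(0,\,b+2s^2Y(b)+O(s^3)\big)$, where
\[
Y=-\tfrac12b-Hz,\qquad KH+HK^{-1}S=K\Lambda,\qquad K\Lambda+\Lambda K=bb^T .
\]
The derivative of $\psi$ along $Y$ is $Y\psi=-\psi$.
\end{lemma}

\begin{proof}
The reflection exchanging $\nu_0$ and $\nu'$ fixes the teacher, so both tasks
act on $b$ in the same way. Consider the first one. Let
$x=\nu_1\cos s-\nu_0\sin s$, and let $\Pi$ project onto
$\{\nu_0,\nu_1\}^\perp$. Then $G=ax^T+G'$ with $a=Ax$ and $G'=E\Pi$, and
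\[
\dot a=-Ka-GA^TK^{-1}a,\qquad
\dot G'=-\hat\Theta_A(G')\Pi-aa^TK^{-1}A\Pi .
\]
Initially $a=-b\sin s$ and $G'=0$. As in Lemma \ref{lem:maps},
$G=O(se^{-2\lambda t})$ and $A$ moves by $O(s)$. From now on $K$ denotes the
initial value. The two equations give
\[
a=-se^{-tK}b+O(s^2e^{-\lambda t}),\qquad G'=O(s^2e^{-\lambda t}).
\]
Consequently $\int aa^Tdt=s^2\Lambda+O(s^3)$. With $\bar H=\int GA^Tdt$, we get
$\int GA^{*T}dt=\bar H-s^2\Lambda+O(s^3)$.

The matrix $AA^{*T}$ equals $S$ both before and after the task. Integrating its
derivative with \eqref{eq:K},
\[
K(\bar H-s^2\Lambda)+\bar HK^{-1}S=O(s^3).
\]
Thus $\bar H=s^2H+O(s^3)$. Integrating the derivative of $A\nu'$, the new value
of $b$ is $b\cos s-s^2Hz+O(s^3)$. By \eqref{eq:frozen}, the new value of $\psi$
is exactly $\psi\cos^2s$.
\end{proof}

Let $P_1,P_2$ be the fields $P_\xi$ for the two coordinate vectors. Their
$m$-components are constant, so all their brackets are tangent to the plane
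$\{m=0\}$.

\begin{lemma}\label{lem:realize}
On the plane $\{m=0\}$, let $\mathcal Y$ be a linear combination of iterated
brackets of $P_1$ and $P_2$, plus a nonnegative multiple of $Y$. If the flow of
$\mathcal Y$ from a compact set exists up to time $t$, then its time-$t$ map is
a uniform limit of words on that set.
\end{lemma}

\begin{proof}
The tasks in Lemma \ref{lem:transport} do not depend on $b$. By Euler's method,
the flows of $\pm P_1$ and $\pm P_2$ from a given $m$ are therefore limits of
words, locally uniformly in $b$. The same holds for their compositions.

For a bracket $Q$ of length $j$, the corresponding nested commutator of time-$s$
flows equals $\mathrm{id}+s^jQ+O(s^{j+1})$ \cite{mauhart92}, and its inverse
gives $-Q$. Both return exactly to $m=0$, since the flows act on $m$ by
translations. Composing such maps with the word of Lemma \ref{lem:friction}, we
obtain words of the form $\mathrm{id}+\tau\mathcal Y+o(\tau)$ on any compact
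subset of the plane. Apply Euler's method once more.
\end{proof}

\subsection{The Operations at Large Norm}

We now compute these fields when one singular value of $A$ is far above the
threshold $\lambda$. Write $b=ru$, with $u=(\cos\vartheta,\sin\vartheta)$ and
$u^\perp=(-\sin\vartheta,\cos\vartheta)$. In this subsection, $O(r^{-j})$ means
$r^{-j}$ times a function that is smooth in $(1/r,\vartheta,m)$ up to $1/r=0$.
Such estimates may be differentiated. Put
\[
\mu=\langle m,u^\perp\rangle,\quad
\chi=\langle u,Su^\perp\rangle-\langle m,u\rangle\mu,\quad
\gamma=\sqrt{\lambda^2+\langle u^\perp,Su^\perp\rangle-\mu^2},\quad
\kappa=\lambda+\gamma .
\]

\begin{lemma}\label{lem:large}
Let $Q=[P_1,P_2]$, $Q'=[P_2,Q]$ and $Q''=[P_1,Q']$. At $m=0$,
\[
(Q''-Q')\vartheta=-\frac{\sin2\vartheta}{\gamma\kappa^2r}+O(r^{-2}),\qquad
(Q''-Q')\psi=\frac{2\cos\vartheta}{\kappa r}+O(r^{-2}).
\]
Moreover $\psi=r+O(1)$ and $Y\vartheta=O(1)$.
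\end{lemma}

\begin{proof}
\emph{Step 1: the matrix $K$.} The matrix $r^{-2}AA^T=uu^T+r^{-2}\tilde S$ has
simple eigenvalues for large $r$. So $K$ has an eigenbasis within $O(r^{-2})$ of
$(u,u^\perp)$, with eigenvalues $k_1=r+\lambda+O(r^{-1})$ and
$k_2=\kappa+O(r^{-2})$. In this basis $b=(r,-\chi/r)+O(r^{-2})$. Hence
\begin{equation}\label{eq:z}
z=\Big(1-\frac\lambda r\Big)u-\frac\chi{\kappa r}\,u^\perp+O(r^{-2}),
\qquad \psi=r+O(1).
\end{equation}
In the same basis $\Lambda_{ij}=b_ib_j/(k_i+k_j)=O(r)$. Row $i$ of the matrix
$H$ in Lemma \ref{lem:friction} is row $i$ of $\Lambda$ times
$(I+k_i^{-1}K^{-1}S)^{-1}$. Thus $Y=O(r)$ and $Y\vartheta=O(1)$.

\emph{Step 2: transport.} For the matrix $H$ in Lemma \ref{lem:transport},
solving row by row gives $(Hz)_i=e_i\,\xi^T(k_i+K^{-1}\tilde S)^{-1}z$. We have
$e_1=r+O(1)$, so $(Hz)_1=O(1)$. We also have $e_2=-\mu+O(r^{-1})$ and
\[
k_2+K^{-1}\tilde S
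=\begin{pmatrix}\kappa&0\\ \chi/\kappa&2\gamma\end{pmatrix}+O(r^{-1}).
\]
Therefore $P_\xi r=O(1)$ and
\begin{equation}\label{eq:angle}
P_\xi\vartheta=\frac1r\Big[-\frac\mu\kappa\langle\xi,u\rangle
+\Big(1+\frac{\mu\chi}{2\gamma\kappa^2}\Big)\langle\xi,u^\perp\rangle\Big]
+O(r^{-2}).
\end{equation}
In particular, if $f=O(r^{-j})$ then $P_\xi f=\partial_\xi f+O(r^{-j-1})$, where
$\partial_\xi$ differentiates in $m$ with $b$ fixed. We will use
\[
\partial_u\chi=-\mu,\qquad
\partial_u\mu=\partial_u\gamma=\partial_u\kappa=0,\qquad
\partial_{u^\perp}\kappa=-\mu/\gamma .
\]

\emph{Step 3: the first bracket.} Taking the curl of \eqref{eq:angle} in $m$
gives $Q\vartheta=\omega/r+O(r^{-2})$, where
\[
\omega=\partial_u\Big(\frac{\mu\chi}{2\gamma\kappa^2}\Big)
+\partial_{u^\perp}\Big(\frac\mu\kappa\Big)
=\frac1\kappa+\frac{\mu^2}{2\gamma\kappa^2}.
\]
By \eqref{eq:z},
\[
P_\xi z=\big(P_\xi\vartheta-r^{-1}\partial_\xi(\chi/\kappa)\big)u^\perp
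+O(r^{-2}).
\]
By \eqref{eq:angle}, the term of order $r^{-1}$ vanishes for $\xi=u$. So
$\langle P_\xi z,\xi'\rangle$ is symmetric in $\xi,\xi'$ up to $O(r^{-2})$.
Since $P_\xi\psi=2\langle z,\xi\rangle$, it follows that $Q\psi=O(r^{-2})$.

\emph{Step 4: higher brackets.} We have $P_1\psi=2\cos\vartheta+O(r^{-1})$ and
$P_2\psi=2\sin\vartheta+O(r^{-1})$. Up to $O(r^{-2})$, this gives
\begin{align*}
Q'\vartheta&=\frac{\partial_2\omega}r,&
Q'\psi&=-\frac{2\omega\cos\vartheta}r,\\
Q''\vartheta&=\frac{\partial_1\partial_2\omega}r,&
Q''\psi&=\frac{2\sin\vartheta\,\partial_2\omega
-2\cos\vartheta\,\partial_1\omega}r .
\end{align*}
The function $\omega$ depends on $m$ only through
$\mu=-m_1\sin\vartheta+m_2\cos\vartheta$, and it is even in $\mu$. At $\mu=0$
its value is $1/\kappa$ and its second derivative is $2/(\gamma\kappa^2)$. So at
$m=0$ we have $\partial_1\omega=\partial_2\omega=0$ and
$\partial_1\partial_2\omega=-\sin(2\vartheta)/(\gamma\kappa^2)$.
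\end{proof}

Thus $Q''$ holds the direction of $b$ in place, $-Q'$ pushes $b$ outward, and
$Y$ pulls it back. We now balance these three effects.

\subsection{Proof of Proposition \ref{prop:sink}}

\textbf{A stable equilibrium.} For a large constant $R$, let
$\mathcal Y=R(Q''-Q')+R^{-1}Y$. Use the coordinates $\vartheta$ and
$\varrho=\psi/R$ on the plane $\{m=0\}$. By Lemma \ref{lem:large}, the flow of
$\mathcal Y$ is
\[
\dot\vartheta=-\frac{\sin2\vartheta}{\gamma\kappa^2\varrho}+O(R^{-1}),\qquad
R\dot\varrho=\frac{2\cos\vartheta}{\kappa\varrho}-\varrho+O(R^{-1}).
\]
The right sides are smooth in $(\vartheta,\varrho,1/R)$ for $\varrho>0$. At
$1/R=0$ they vanish at $\vartheta=0$, $\varrho=\sqrt{2/\kappa}$. Their Jacobian
there is triangular, with diagonal entries $-\alpha$ and $-2$, where
$\alpha=2/(\gamma\kappa^2\varrho)>0$.

By the implicit function theorem, $\mathcal Y$ has a zero $b_\bullet$ within
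$O(1/R)$ of this point in these coordinates. The linearization of $\mathcal Y$
at $b_\bullet$ has trace $-\alpha+O(R^{-1})$ and determinant
$2\alpha/R+O(R^{-2})$. So $b_\bullet$ is asymptotically stable for large $R$.

Let $A_\bullet=A^*+b_\bullet\nu_0^T$. Take a closed disc around $b_\bullet$
inside its basin of attraction. Let $\mathcal U$ be the preimage of the interior
of this disc under the task with normal $\nu_0$. It is open and contains
$A_\bullet$. The flow of $\mathcal Y$ converges to $b_\bullet$ uniformly on the
disc, so Lemma \ref{lem:realize} gives part 1.

\medskip\noindent
\textbf{Returning to $\cO$.} From $A_\bullet$, follow $P_2$ for a small time
$t_0>0$ independent of $R$. This changes $b$ by $O(1)$. Hence
$A_\bullet\leadsto A=A^*+e\nu^T$, where $m=(0,t_0)$, $\nu=\nu(m)$ and
$e=(r,0)+O(1)$ with $r\asymp R$. From $AA^T=S+em^T+me^T+ee^T$ we get
\[
\det(e,AA^Te)=\det(e,Se)+\|e\|^2\det(e,m)=t_0r^3+O(r^2).
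\]
Fix $R$ large enough that this is nonzero. Then $e$ is not an eigenvector
of $K$.

Choose a unit vector $x\perp\nu$ with $A^*x\ne0$ and
$\langle x,\nu_1\rangle\ne0$. Then $\beta_x>0$. Training on the input
$x-\tau\nu$ gives, by \eqref{eq:single},
\[
A'=A+\tau\hat\Theta_A(gx^T)+O(\tau^2),\qquad g=(K+\beta_x)^{-1}e .
\]
Since $A\nu_1=0$,
\[
A'\nu_0=\langle\nu,\nu_0\rangle e+O(\tau),\qquad
A'\nu_1=\tau\langle x,\nu_1\rangle K(K+\beta_x)^{-1}e+O(\tau^2).
\]
The matrices $K$ and $K(K+\beta_x)^{-1}$ have the same eigenvectors, so these
two vectors are independent for small $\tau>0$. Thus $A'\in\cO$, and Proposition
\ref{prop:steer} gives part 2. \qed

\section{Finite Width and Proof of Theorem \ref{thm:two}}\label{app:two}

Let $\mathcal H$ be the space of matrices with columns in the range of $A^*$. It
is invariant under \eqref{eq:mixed}, and the dynamics on it are those of the
case $k=2$.

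\medskip\noindent
\textbf{The list of tasks.} We choose three words, in the following order.
\begin{enumerate}
\item By Proposition \ref{prop:steer}, a word $\mathsf w_1$ starting with
$X_{\rm in}$ maps $0$ into $\mathcal U$. By continuity it maps a ball
$\mathcal B=\{A\in\mathcal H:\|A\|_F\le\rho\}$ into $\mathcal U$, for some
$0<\rho\le\varepsilon$.
\item By Propositions \ref{prop:sink} and \ref{prop:steer}, a word $\mathsf w_3$
takes $A_\bullet$ first to a point of $\cO$ at distance less than
$\varepsilon/2$ from $B$, and then to a point of norm less than $\rho/2$. By
continuity the same holds on a neighborhood $\mathcal U'$ of $A_\bullet$.
\item By Proposition \ref{prop:sink}, a word $\mathsf w_2$ maps $\mathcal U$
into $\mathcal U'$.
\end{enumerate}
The list consists of $\mathsf w_1$, then $\mathsf w_2$, then $\mathsf w_3$. Let
$q$ be the position of the visit to $B$. Under \eqref{eq:mixed}, every point of
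$\mathcal B$ is within $\varepsilon/2$ of $B$ after $q$ tasks, and within
$\rho/2$ of $0$ after all $T$ tasks.

Apply parts 1 and 2 of Lemma \ref{lem:maps} to these finitely many tasks. Since
$\mathcal B$ is compact, there are $\eta_0,\zeta>0$, independent of the width,
with the following property:
\begin{itemize}
\item[($*$)] if a cycle of \eqref{eq:gf} starts from $\eta_0$-regular weights
with $A_\theta$ within $\zeta$ of $\mathcal B$, then $\|A-B\|_F\le\varepsilon$
after $q$ tasks and $\|A\|_F\le\rho$ after $T$ tasks.
\end{itemize}

\medskip\noindent
\textbf{The remaining outputs.} Suppose that $\|M-\lambda\|\le\eta\lambda$ at
initialization. Let $\Pi$ project onto the orthogonal complement of the range of
$A^*$. During any task,
\[
\frac d{dt}\tr(\Pi C_2)=-2\|\Pi AX\|_F^2\le0 .
\]
Hence $\tr\big(\Pi(C_2-\lambda)\big)\le k\eta\lambda$ at all times. By
\eqref{eq:K} we have $AA^T\preceq\|K\|\big(\sqrt{AA^T+\lambda^2}-\lambda\big)$.
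So whenever $\|A\|_F\le\rho$, Lemma \ref{lem:closure} gives
\[
\|\Pi A\|_F^2\le(2\lambda+\rho)\,k\eta\,(13\lambda+12\rho).
\]

\medskip\noindent
\textbf{Induction over cycles.} Choose $\eta\le\min(\eta_0,1/12)$ so that the
last bound is at most $\zeta^2$ and $\sqrt k\,\eta\lambda\le\rho$. By
\eqref{eq:init}, the assumption on the initialization holds with probability at
least $1-\delta$ once $w\ge w_0\log(2/\delta)$. On this event
$\|A_0\|_F\le\rho$, and the weights are $\eta$-regular forever. If
$\|A_{pT}\|_F\le\rho$, then $A_{pT}$ is within $\zeta$ of $\mathcal B$, so ($*$)
applies to the next cycle. By induction, both bounds of the theorem hold for
all $p$.

\medskip\noindent
\textbf{Size of the forgetting.} Repeating a task that has just been fitted does
not change the weights. We may therefore repeat the first task $X_{\rm in}$ until
it makes up half of the list. Then
$\cF(A)\ge\frac12\|(A-A^*)X_{\rm in}\|_F^2$, while
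$\|A^*X_{\rm in}\|_F^2=\frac12\|A^*\|_F^2$. Taking $B$ to be a large multiple of
$A^*$ and $\varepsilon$ small gives the last claim. \qed

\end{document}
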